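# THE LABEL COST OF INHERITING CALIBRATION ACROSS MODEL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that is calibrated on many subgroups can lose that guarantee when it is fine-tuned, and the standard remedy is to calibrate again from scratch. We determine how much of this cost can be avoided by inheriting from the model before the update (the predecessor). In our setting, models arrive in an adaptively chosen sequence, unlabeled inputs are free, and old labeled examples cannot be scored by later models. Consider $2^d$ audit tests with modulus of continuity $\omega$, a calibration tolerance $\varepsilon$, and $K$ effective updates that together lower the Brier risk by $\Delta$. Apart from a screening cost that does not depend on the tests, the optimal number of labels is

$$\Theta\Bigg(\frac{d\,\Delta}{\varepsilon^2}\sum_{j=1}^{K}\frac{s\big(\sqrt{j\Delta/K}\big)^2}{j}\Bigg),\qquad s(r)=\frac{\omega(r)}{r}.$$

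For Lipschitz tests, the whole sequence costs $\Delta(1+\log K)$ times one calibration from scratch, and the logarithm is necessary. For expected calibration error (ECE) within subgroups, every effective update costs a full recalibration, even when the predecessor is perfectly calibrated.

## 1 INTRODUCTION

Deployed models are updated many times, and each update can invalidate their confidence scores. Repair is expensive when calibration must hold on many subgroups at once, a requirement known as multicalibration (Hébert-Johnson et al., 2018). Passing $2^d$ tests at tolerance $\varepsilon$ takes on the order of $d/\varepsilon^2$ labels, and a method that starts from scratch pays this at every update (Gupta et al., 2022; Collina et al., 2026).

Anonymous (2026) proposed treating calibration after fine-tuning as inheritance: keep what the predecessor gets right, and spend labels on the rest. That work proves a saving over cellwise refitting when a reference built from the predecessor is exactly correct outside a few cells. It names inheritance across repeated updates as the next question. We ask what a calibrated predecessor is worth in general, over any number of updates and against all procedures.

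The difficulty is that an update creates new questions about old groups. Suppose the predecessor predicts $0.5$ and is right on average in every group. An update splits the inputs evenly between scores $0.45$ and $0.55$. The true probabilities might be $0.40$ and $0.60$ in one unknown group of mass one half, and $0.5$ elsewhere. The predecessor's guarantee still holds, and the new model is calibrated overall. Only new labels can rule out such a *hidden interaction*.

We show that the cost of ruling them out depends on how much accuracy is gained and how sharply the tests respond to a change in score. Our contributions are as follows.

- **A limit on inheritance.** A single fixed score bin can force many full recalibrations (Sec. 2).
- **A method that pays for accuracy gained.** It keeps an anchor that moves only when the evidence requires it, and it tracks the anchor's residuals without re-scoring old examples (Secs. 3 and 4).
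- **The optimal label cost.** We prove matching upper and lower bounds for every modulus of continuity and every number of updates (Sec. 5).
- **A separation between calibration notions.** For large group families, smooth and ECE multicalibration cost the same from scratch. Over a sequence of updates they cost $d\log(1/\varepsilon)/\varepsilon^2$ and $d/\varepsilon^3$, respectively (Sec. 6).

Related work and all proofs are in the appendix.

## 2 WHY A CALIBRATED PREDECESSOR IS NOT ENOUGH

Let $(X,Y)$ have a fixed law with $Y\in\{0,1\}$, and put $\eta(X)=\mathbb E[Y\mid X]$. For example, $X$ is a question with a candidate answer and $Y$ records correctness. Norms and inner products are in $L^2$. The *retained features* $z=z(X)$ consist of the predecessor score $q(X)\in[0,1]$ and whatever the audits need, such as group memberships.

**Updates and labels.** Put $f_0=q$. In round $t=1,\dots,T$, a model $f_t$ with values in $[0,1]$ arrives. It may depend on the whole history. The *view* of an input in round $t$ is $(z,f_1(X),\dots,f_t(X))$.

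Unlabeled inputs are free, which we idealize by giving the procedure the law of the current view. The procedure may buy labels one at a time. Each purchase returns the current view and the label of a fresh example. It may keep these records forever, but it never learns the scores of later models on them. This is the situation when raw inputs are deleted after logging.

Each round ends with a published predictor $p_t$, which is a possibly randomized map from views to $[0,1]$. Expectations include this randomization, and $\mathsf{Risk}(p)=\mathbb E(Y-p)^2$.

**Audits.** A *test* is a function $h(z,v)\in[-1,1]$ of the retained features and the score. For a class $\mathcal H$ of tests, write

$$\rho_h(p)=h(z,p)(Y-p),\qquad R_h(p)=\mathbb E\,\rho_h(p),\qquad \mathsf{MC}(p)=\sup_{h\in\mathcal H}|R_h(p)|.$$

A predictor is *acceptable* in round $t$ if

$$\mathsf{MC}(p)\le\varepsilon\qquad\text{and}\qquad \mathsf{Risk}(p)\le\min_{0\le i\le t}\mathsf{Risk}(f_i)+\gamma .$$

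The second condition prevents the procedure from ignoring the updates. We assume $\varepsilon^2\le\gamma\le1$ and $d\ge1$ throughout.

A procedure is *valid* if, on every instance with $\mathsf{MC}(q)\le\varepsilon/16$, all its published predictors are acceptable with probability at least $0.9$. The *headroom* of an instance is $\mathsf{Risk}(q)-\mathsf{Risk}(\eta)$. The letters $c,C,C_0$ denote universal positive constants.

**Proposition 2.1** (One score bin obstructs inheritance)**.** *Let $C_0\gamma\le\Delta\le1$. There is a class of $2^d$ tests of the form $g(z)\mathbf 1\{v>1/2\}$, and an instance with headroom at most $\Delta$ and $\mathbb E[Y\mid z]=q$, on which every valid procedure buys at least*

$$c\,\min\big\{T,\sqrt{\Delta/\gamma}\big\}\,\frac d{\varepsilon^2}$$

*labels with probability at least $0.1$.*

**Interpretation.** A small update can carry much of the population across a bin edge. The tests then change completely although the scores barely move. Bin tests of this form are the ones used for repair by Anonymous (2026).

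**From the obstruction to a price.** We therefore measure how quickly tests vary with the score. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,2]$ with $\omega(1)\ge1$ whose slope $s(r)=\omega(r)/r$ is nonincreasing. A test is *$\omega$-regular* if $|h(z,v)-h(z,v')|\le\omega(|v-v'|)$ for $v\ne v'$. Lipschitz tests correspond to $\omega(r)=\min\{r,2\}$, and arbitrary tests to $\omega\equiv2$. Define the *price*

$$\Pi(\Gamma,n)=\sum_{j=1}^n\frac{s(\sqrt{j\Gamma})^2}{j}.$$

## 3 ANCHORS AND THE LEDGER

The method maintains two objects across rounds. Fix a class of at most $2^d$ $\omega$-regular tests, and add their negatives to form $\mathcal H$. Fix a scale $\Gamma\in[\gamma,1]$ and a failure probability $\delta\in(0,1)$. Set

$$\varepsilon_0=\frac{\varepsilon}{16},\qquad\gamma_0=\frac{\gamma}{34},\qquad D=\log\frac{40\cdot2^d}{\gamma_0\delta},\qquad D_0=\log\frac{40T}{\gamma_0\delta}.$$

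Then $\varepsilon_0^2\le\gamma_0\le\Gamma$. Our estimates use the influence function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012).

**Anchor.** We keep a closed convex set $\mathcal C$ of candidates for $\eta$. It starts as the set of all $[0,1]$-valued functions and shrinks by intersection with half-spaces, called *cuts*. The *anchor* $a$ is the point of $\mathcal C$ nearest to $q$.

The normal of each cut is a function of the view. Conditional expectation given the view therefore maps $\mathcal C$ into itself without increasing the distance to $q$. So $a$ is a function of the view and can be computed without labels.

Put $\Phi(a)=\|a-q\|^2$. Projection gives $\|F-q\|^2\ge\Phi(a)+\|F-a\|^2$ for all $F\in\mathcal C$. Hence, for any later anchor $a'$,

$$\|a'-a\|^2\le\Phi(a')-\Phi(a),\qquad\text{and}\qquad\Phi(a)\le\mathsf{Risk}(q)-\mathsf{Risk}(a)\ \text{ if }\eta\in\mathcal C.\tag{3.1}$$

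Thus the accuracy gained bounds the anchor's total squared movement.

**Ledger.** The *ledger* holds an estimate $\widehat R_h$ of $R_h(a)$ for each test, initially zero. When the anchor moves from $a$ to $a'$, a clock advances by $\lceil(\Phi(a')-\Phi(a))/\Gamma\rceil$ ticks. At each of these ticks $i$, we set $a_i=a'$ and buy a batch $B_i$ of

$$m_i=\big\lceil192\,D\,\Gamma\,\Pi(\Gamma,i)/\varepsilon_0^2\big\rceil$$

labels. Put $a_i=q$ for $i\le0$. If the clock reads $n$ after the move, we set

$$\zeta_{n,i}=\sum_{k=1}^{i}\frac{\rho_h(a_k)-\rho_h(a_{k-1})}{n-k+1},\qquad \widehat R_h=\frac1\lambda\sum_{i=1}^n\sum_{o\in B_i}\psi\Big(\frac{\lambda\,\zeta_{n,i}(o)}{m_i}\Big),\qquad\lambda=\frac{2D}{\varepsilon_0}.\tag{3.2}$$

Each step of the anchor is estimated from all batches bought since that step. A batch is evaluated only on anchors that existed when it was bought, so nothing is re-scored.

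## 4 METHOD

**Overview.** A cheap screen first checks whether the new model offers a gain. If it does, we build a calibrated candidate, using labels only to estimate its difference from the anchor. A candidate near the anchor is published. A distant candidate yields a cut, and the anchor moves.

**Step 1: Screen the update.** We keep a deterministic *benchmark* $b$, initially $q$. If $u=f_t-b\ne0$, buy $m_0=\lceil32D_0/\gamma_0\rceil$ labels. Estimate $\beta=\langle u,\eta-b\rangle/\|u\|$ by

$$\hat\beta=\frac1{\lambda_0m_0}\sum\psi\Big(\frac{\lambda_0\,u\,(Y-b)}{\|u\|}\Big),\qquad\lambda_0=\sqrt{2D_0/m_0}.$$

Let $\hat x$ be the point of $[0,\|u\|]$ nearest to $\hat\beta$. If $2\hat x\hat\beta-\hat x^2\ge\gamma_0$, replace $b$ by $b+\hat xu/\|u\|$.

**Step 2: Build a candidate.** Let $\mathcal H'$ consist of the three *accuracy tests* $0$, $a-v$ and $b-v$. Define $\rho_{h'}$ and $R_{h'}$ for them as before, and let $V_{h'}(p)=\mathbb E[h'(p)^2]$. Put

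$$\nu=\frac{\varepsilon_0}{\gamma_0},\qquad M=\Big\lceil\frac{1+\nu}{\varepsilon_0}\Big\rceil,\qquad \omega_*=\omega(\sqrt\Gamma),\qquad m=\Big\lceil\frac{128D\omega_*^2}{\varepsilon_0^2}+\frac{16D_0}{\gamma_0}\Big\rceil .$$

Start from uniform weights $\mu_1$ on $\mathcal H$ and $\mu_1'$ on $\mathcal H'$. For $i=1,\dots,m$, form

$$Q_i=\sum_h\mu_i(h)\,h+\nu\sum_{h'}\mu_i'(h')\,h'.$$

On each view, $Q_i$ is a function of the score. Define $p^{(i)}$ on that view by the first rule that applies:

- If $Q_i(0)\le0$, predict $0$.
- If $Q_i(1)\ge0$, predict $1$.
- Otherwise take adjacent points $v<v'$ of $\{0,1/M,\dots,1\}$ with $Q_i(v)>0\ge Q_i(v')$, and randomize between them so that $Q_i$ has mean zero.

Buy one label, and compute on its record

$$\xi_i(h)=\widehat R_h+\rho_h(p^{(i)})-\rho_h(a),\qquad\xi_i(h')=\rho_{h'}(p^{(i)})-V_{h'}(p^{(i)})/8.$$

Multiply $\mu_i(h)$ by $\exp\psi\big(\varepsilon_0\xi_i(h)/(64\omega_*^2)\big)$ and $\mu_i'(h')$ by $\exp\psi(\xi_i(h')/8)$, then normalize both. The candidate $p$ is the uniform mixture of $p^{(1)},\dots,p^{(m)}$.

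**Step 3: Accept or cut.** Compute $V=\mathbb E(p-a)^2$, which needs no labels. Accept $p$ if $V\le64\Gamma$. Otherwise let $\bar p$ be the mean of $p$ given the view, and add the cut

$$\{F:\langle\bar p-a,F-a\rangle\ge V/2\}.\tag{4.1}$$

**Step 4: Move the anchor.** Recompute the anchor and the ledger. While some $h$ has $\widehat R_h>3\sqrt\Gamma$, add the cut

$$\{F:\langle h(z,a),F-a\rangle\ge\sqrt\Gamma\}\tag{4.2}$$

and recompute both again. If $\mathcal C$ becomes empty, the procedure has failed and stops.

> **Algorithm 1** Inheritance with an anchor and a ledger
>
> Initialize $a=b=p=q$ and $\widehat R=0$. For $t=1,\dots,T$:
> 1. Screen $f_t$ (Step 1). If $b$ did not move, go to line 4.
> 2. Build a new candidate $p$ (Step 2).
> 3. If Step 3 does not accept $p$, move the anchor (Step 4) and return to line 2.
> 4. Publish $p_t=p$.

## 5 THEORETICAL RESULTS

We ask how many labels inheritance needs (Sec. 5.1), whether any procedure needs fewer (Sec. 5.2), and what follows for standard notions of multicalibration (Sec. 5.3). For $\gamma\le\Delta\le1$, define the number of *effective updates*

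$$K=\min\{T,\lfloor\Delta/\gamma\rfloor\}.$$

### 5.1 How many labels does inheritance need?

**Theorem 5.1** (Label cost of inheritance)**.** *Consider at most $2^d$ $\omega$-regular tests, a predecessor with $\mathsf{MC}(q)\le\varepsilon/16$, and any adaptively chosen updates. With probability at least $1-\delta$, all predictors published by Alg. 1 are acceptable and the following bounds hold.*

*(i) If $\Gamma=\Delta/K$ and the headroom is at most $\Delta$, the total number of labels is at most*

$$C\Big(\frac{D\,\Delta}{\varepsilon^2}\,\Pi(\Delta/K,K)+\frac{TD_0}{\gamma}\Big).$$

*(ii) If $\Gamma=\gamma$, then for every $t$ the number of labels bought through round $t$ is at most*

$$C\Big(\frac{D\,G_t}{\varepsilon^2}\,\Pi\big(\gamma,\lceil G_t/\gamma\rceil\big)+\Big(t+\frac{G_t}\gamma\Big)\frac{D_0}{\gamma}\Big),\qquad G_t=\gamma+\big[\mathsf{Risk}(q)-\mathsf{Risk}(p_t)\big]_+ .$$

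**Interpretation & practical implication.** The predecessor need not be correct at any point, and the calibration error does not grow with the number of updates. Acceptability holds whatever the headroom is. Part (ii) requires no knowledge of $\Delta$: the part of the cost that depends on the audit class is charged only as accuracy is delivered.

### 5.2 Can any procedure do better?

**Theorem 5.2** (Matching lower bound)**.** *Let $\omega$ be any modulus and let $C_0\gamma\le\Delta\le1$. There is a class of $2^d$ $\omega$-regular tests $g(z)w(v)$, with $g\in\{-1,1\}$ and one common weight $w$, for which the following holds. On some instance with headroom at most $\Delta$, every valid procedure buys at least*

$$c\Big(\frac{d\,\Delta}{\varepsilon^2}\,\Pi(\Delta/K,K)+\frac T\gamma\Big)$$

*labels with probability at least $0.1$. This remains true if validity is required only when $\mathbb E[Y\mid z]=q$ and the updates are fixed in advance.*

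**Interpretation.** Take $\delta=0.1$ and $d\ge\log(1/\gamma)$, so that $D\asymp d$. The first terms of Thms. 5.1(i) and 5.2 then agree up to a universal constant. The screening terms agree up to the logarithm $D_0$.

The harmonic sum has the same cause in both bounds. A step taken $j$ ticks ago is visible only in the last $j$ batches. The ledger weights that step by $1/j$, and the hardest hidden interaction uses the same weights.

### 5.3 From finite audits to standard notions

For a finite family $\mathcal G$ of groups $g(z)\in[-1,1]$, let $\mathcal H_{\mathcal G,\omega}$ contain every product $g(z)w(v)$ in which $w$ is $\omega$-regular and $|w|\le1$. The modulus $\min\{r,2\}$ gives smooth multicalibration (Gopalan et al., 2022). The modulus $\omega\equiv2$ gives ECE multicalibration (Collina et al., 2026).

**Corollary 5.3** (Smooth and ECE multicalibration)**.** *For $\mathcal H_{\mathcal G,\omega}$ and predecessors with $\mathsf{MC}(q)\le\varepsilon/32$, the guarantees of Thm. 5.1 are attainable with $d=\log_2|\mathcal G|+O(1/\varepsilon+1/\gamma)$. For some family of $2^d$ groups, the lower bound of Thm. 5.2 holds for $\mathcal H_{\mathcal G,\omega}$.*

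## 6 ILLUSTRATION

Tab. 1 evaluates $\Delta\,\Pi(\Delta/K,K)$ for three moduli.

*Table 1: Optimal label cost in units of $d/\varepsilon^2$, without the screening term. Constants in the middle row depend on $\alpha$.*

| Tests | One update | $K$ effective updates |
|---|---|---|
| Lipschitz | $\Delta$ | $\Delta(1+\log K)$ |
| Hölder of order $\alpha\in(0,1)$ | $\Delta^\alpha$ | $\Delta^\alpha K^{1-\alpha}$ |
| Arbitrary, as in ECE | $1$ | $K$ |

Recalibrating from scratch at each effective update costs $K$ in these units. It is therefore optimal in the last row and polynomially wasteful in the other two.

For a concrete case, take $\gamma=\varepsilon$, constant $\Delta$, $T\asymp1/\varepsilon$, and $2^d$ groups with $d\ge1/\varepsilon$. The optimal total cost, including screening, is $\Theta(d\log(1/\varepsilon)/\varepsilon^2)$ for smooth multicalibration and $\Theta(d/\varepsilon^3)$ for ECE multicalibration. If the same gain arrives in one update, both cost $\Theta(d/\varepsilon^2)$.

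## 7 DISCUSSION

**What a predecessor is worth.** A calibration guarantee supplies free estimates of $2^d$ residuals. Under smooth tests, these estimates remain useful after the scores move, and labels are needed only for the change. Under arbitrary tests, a small change can make them useless. For a model that will be updated often, the choice between bins and smooth weights therefore changes the label budget polynomially.

**Scope and outlook.** Our bounds are worst-case over classes of a given size and modulus. A particular class can be cheaper, and we do not know whether Prop. 2.1 is tight for a fixed set of bins. The algorithm enumerates the tests, uses exact label-free expectations, and publishes randomized predictors. The label event and its distribution stay fixed. Covariate shift with a known density ratio bounded by $W$ is covered by rejection sampling, at an expected $W$ source examples per label.

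## A RELATED WORK

**Multicalibration.** Collina et al. (2026) show that ECE multicalibration has sample complexity $\widetilde\Theta(\varepsilon^{-3})$ for polynomially many groups. Noarov & Roth (2026) attain this rate with deterministic predictors, and Okoroafor (2026) with an optimization oracle. Lee et al. (2022) and Hu et al. (2026) combine calibration with accuracy relative to given forecasters. These results do not draw on a guarantee that an earlier model already holds. We determine how much such a guarantee saves.

**Calibration across updates.** The inheritance question and the idea of measuring departures from an anchor on unlabeled inputs come from Anonymous (2026). Wang et al. (2026) study calibration across checkpoints empirically. Reusable holdouts support adaptively chosen models (Dwork et al., 2015; Blum & Hardt, 2015; Globus-Harris et al., 2022), and Gribelyuk et al. (2026) obtain a near-optimal dependence on accuracy. Those methods evaluate each new model on stored inputs, which our setting excludes.

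**Techniques.** Several components are standard.

- Projecting a fixed point onto shrinking convex sets goes back to Haugazeau (1968) and underlies totally corrective boosting (Warmuth et al., 2006).
- Estimating small differences cheaply is the idea behind multilevel Monte Carlo (Giles, 2008) and difference estimators (Woodruff & Zhou, 2021). Using all later batches for each increment parallels estimation with monotone missing data (Anderson, 1957).
- Step 2 adapts online calibration (Foster, 1999; Gupta et al., 2022), with a variance offset in the spirit of Wintenberger (2017).
- The lower bounds use the second-moment method (Ingster & Suslina, 2003) and a selection of scales of the kind introduced by Oskolkov (1977).

To our knowledge, the price formula and its upper and lower bounds are new.

## B NOTATION AND BASIC TOOLS

### B.1 Regularity and the Price

Since $\omega(r)\ge r$ on $(0,1]$, an $\omega$-regular test satisfies $|\rho_h(v)-\rho_h(v')|\le2\omega(|v-v'|)$. Also $\omega(r')\le\omega(r)\max\{1,r'/r\}$. Hence, for predictors $p,p'$ and any $r>0$,

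$$\mathbb E\big(\rho_h(p)-\rho_h(p')\big)^2\le4\,\omega(r)^2\Big(1+\frac{\mathbb E(p-p')^2}{r^2}\Big).\tag{B.1}$$

Let $H_n=\sum_{j\le n}1/j$. The ratio $\Pi(\Gamma,n)/H_n$ is a weighted average of the first $n$ terms of a nonincreasing sequence. Therefore, for $n'\le n$ and $x\ge1$,

$$\Pi(\Gamma,n')\le\Pi(\Gamma,n)\le\frac{H_n}{H_{n'}}\Pi(\Gamma,n'),\qquad\frac{\Pi(\Gamma,n)}x\le\Pi(x\Gamma,n)\le\Pi(\Gamma,n).\tag{B.2}$$

The second pair follows from the monotonicity of $\omega$ and $s$.

### B.2 Concentration and Exponential Weights

**Lemma B.1.** *Fix $\lambda,L>0$.*

*(a) Let $\xi_1,\dots,\xi_m$ be adapted, with conditional means $r_i$ and conditional second moments bounded by predictable $v_i$. For each choice of sign, with probability at least $1-e^{-L}$,*

$$\pm\Big(\frac1\lambda\sum_i\psi(\lambda\xi_i)-\sum_ir_i\Big)\le\frac\lambda2\sum_iv_i+\frac L\lambda .$$

*(b) Given such a sequence for each $e$ in a finite set $\mathcal E$, let $\mu_i(e)\propto\exp\sum_{k<i}\psi(\lambda\xi_k(e))$. With probability at least $1-2|\mathcal E|\exp(-L)$, every $e\in\mathcal E$ satisfies*

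$$\sum_i\Big(r_i(e)-\frac\lambda2v_i(e)\Big)\le\sum_i\sum_{e'}\mu_i(e')\Big(r_i(e')+\frac\lambda2v_i(e')\Big)+\frac{2L}\lambda .$$

*Proof.* We have $\exp(\pm\psi(x))\le1\pm x+x^2/2$. So the conditional mean of $\exp(\pm\psi(\lambda\xi_i))$ is at most $\exp(\pm\lambda r_i+\lambda^2v_i/2)$. Markov's inequality for the resulting supermartingale gives (a).

For (b), let $S_i=\sum_e\exp\sum_{k\le i}\psi(\lambda\xi_k(e))$, so that $S_0=|\mathcal E|$. The conditional mean of $S_i/S_{i-1}$ is at most $\exp(\lambda y_i)$, where $y_i=\sum_e\mu_i(e)(r_i(e)+\lambda v_i(e)/2)$. Thus $\log S_m\le L+\lambda\sum_iy_i$ except with probability $|\mathcal E|\exp(-L)$. Finally, $\log S_m\ge\sum_i\psi(\lambda\xi_i(e))$ for every $e$, and (a) bounds each such sum from below. □

## C THE UPPER BOUND

### C.1 Accuracy of the Ledger (Lem. C.1 and Proof)

Every point of the cut (4.2) is at distance at least $\sqrt\Gamma$ from $a$. The same holds for (4.1), since $\|\bar p-a\|\le\sqrt V$ and $V>64\Gamma$. By (3.1), each move raises $\Phi$ by at least $\Gamma$. So at all times

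$$\#\text{moves}\le\Phi(a)/\Gamma\le1/\Gamma,\qquad\#\text{ticks}\le2\Phi(a)/\Gamma.\tag{C.1}$$

**Lemma C.1.** *Except with probability $4|\mathcal H|e^{-D}/\gamma_0$, every ledger computed by the algorithm satisfies $|\widehat R_h-R_h(a)|\le2\varepsilon_0$ for all $h\in\mathcal H$.*

*Proof.* The initial ledger is accurate because $|R_h(q)|\le\varepsilon_0$. Fix $h$ and $n\le2/\Gamma$, and let ticks that never occur contribute zero. The function $\zeta_{n,i}$ is determined before $B_i$ is drawn, so Lem. B.1(a) applies to the variables $\zeta_{n,i}(o)/m_i$. The $k$th increment appears in $n-k+1$ batches. If tick $n$ occurs, the conditional means therefore sum to $R_h(a_n)-R_h(q)$.

We now bound the second moments when $n$ is the last tick of a move. Put $j=n-i+1$. Summation by parts gives

$$\zeta_{n,i}=\sum_{l\ge j}\frac{\rho_h(a_i)-\rho_h(a_{n-l})}{l(l+1)}.$$

Every move made after tick $n-l$ has all its ticks in $(n-l,n]$. By (3.1), for $l\ge j$,

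$$\|a_i-a_{n-l}\|^2\le\Phi(a_n)-\Phi(a_{n-l})\le l\Gamma .$$

Write $s_j=s(\sqrt{j\Gamma})$. By (B.1), the $l$th numerator has norm at most $\sqrt8\,\omega(\sqrt{l\Gamma})\le s_j\sqrt{8l\Gamma}$. Since $\frac1{\sqrt l\,(l+1)}\le\frac2{\sqrt l}-\frac2{\sqrt{l+1}}$, we obtain $\|\zeta_{n,i}\|^2\le32\,\Gamma s_j^2/j$. Hence

$$\sum_{i=1}^n\frac{\|\zeta_{n,i}\|^2}{m_i}\le\frac{\varepsilon_0^2}{6D}\sum_{i=1}^n\frac{s_j^2}{j\,\Pi(\Gamma,i)}.$$

For $i\ge n/2$, (B.2) gives $\Pi(\Gamma,i)\ge\Pi(\Gamma,n)/2$, so these terms sum to at most $2$. For $i<n/2$, we have $j>n/2$ and $s_j^2\le\Pi(\Gamma,i)$, so these terms sum to at most $1$. The total second moment is thus at most $\varepsilon_0^2/(2D)$.

With $\lambda=2D/\varepsilon_0$ and $L=D$, Lem. B.1(a) gives $|\widehat R_h-R_h(a_n)+R_h(q)|\le\varepsilon_0$. A union bound over $h$, $n$ and the sign finishes the proof. □

### C.2 The Screen (Lem. C.2 and Proof)

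**Lemma C.2.** *Except with probability $2Te^{-D_0}$, every move of the benchmark lowers its risk by at least $\gamma_0/2$, and after each round $t$ we have $\mathsf{Risk}(b)\le\min_{0\le i\le t}\mathsf{Risk}(f_i)+2\gamma_0$.*

*Proof.* The variable $u(Y-b)/\|u\|$ has mean $\beta$ and second moment at most $1$. By Lem. B.1(a), with the stated probability, $|\hat\beta-\beta|\le\sqrt{\gamma_0}/4$ in every round.

Moving a distance $x$ toward $f_t$ lowers the risk by $G(x)=2x\beta-x^2$. Let $\widehat G(x)=2x\hat\beta-x^2$. On $[0,\|u\|]$ we have $\widehat G(x)\le\widehat G(\hat x)-(x-\hat x)^2$, and in particular $\hat x^2\le\widehat G(\hat x)$. It follows that

$$G(x)-G(\hat x)\le(\hat\beta-\beta)^2\le\frac{\gamma_0}{16},\qquad|G(\hat x)-\widehat G(\hat x)|\le\tfrac12\sqrt{\gamma_0\widehat G(\hat x)}.$$

If $\widehat G(\hat x)\ge\gamma_0$, the move gains at least $\gamma_0/2$, and the new risk is at most $\mathsf{Risk}(f_t)+\gamma_0/16$. Otherwise $\mathsf{Risk}(b)-\mathsf{Risk}(f_t)=G(\|u\|)\le2\gamma_0$. The benchmark's risk never rises, so the comparisons with earlier models persist. □

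### C.3 A Candidate Is Good or Yields a Cut (Lem. C.3 and Proof)

**Lemma C.3.** *Suppose Step 2 starts with $|\widehat R_h-R_h(a)|\le2\varepsilon_0$ for all $h$. Except with conditional probability $2|\mathcal H|e^{-D}+6e^{-D_0}$, the following hold.*

*(a) If $V\le64\Gamma$, then $\mathsf{MC}(p)\le16\varepsilon_0$ and $\mathsf{Risk}(p)\le\min\{\mathsf{Risk}(a),\mathsf{Risk}(b)\}+32\gamma_0$.*

*(b) If $V>64\Gamma$, then $\eta$ lies in the cut (4.1).*

*Proof.* For each view and each label, the mean of $Q_i(p^{(i)})(Y-p^{(i)})$ over the predictor's randomness is at most $(1+\nu)/M\le\varepsilon_0$. Indeed, it is nonpositive under the first two rules. Under the third, $Q_i$ has mean zero, $|Q_i|\le1+\nu$, and the two scores differ by $1/M$. Therefore

$$\underbrace{\sum_h\mu_i(h)R_h(p^{(i)})}_{A_i}+\nu\underbrace{\sum_{h'}\mu_i'(h')R_{h'}(p^{(i)})}_{A_i'}\le\varepsilon_0.\tag{C.2}$$

Let $\bar A$ and $\bar A'$ be the averages over $i$. Put $V_i=\mathbb E(p^{(i)}-a)^2$, whose average is $V$.

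*Calibration tests.* The conditional mean of $\xi_i(h)$ is within $2\varepsilon_0$ of $R_h(p^{(i)})$. Since $\widehat R_{-h}=-\widehat R_h$, Step 4 ensures $|\widehat R_h|\le3\sqrt\Gamma\le3\omega_*$. By (B.1), the conditional second moment of $\xi_i(h)$ is at most $\omega_*^2(26+8V_i/\Gamma)$. Apply Lem. B.1(b) with $\lambda=\varepsilon_0/(64\omega_*^2)$ and $L=D$. Since $2D/(\lambda m)\le\varepsilon_0$,

$$R_h(p)\le\bar A+6\varepsilon_0+\frac{\varepsilon_0V}{8\Gamma}\qquad\text{for all }h\in\mathcal H.$$

*Accuracy tests.* The variable $\xi_i(h')$ has conditional mean $R_{h'}(p^{(i)})-V_{h'}(p^{(i)})/8$. Its conditional second moment is at most $2V_{h'}(p^{(i)})$, because $V_{h'}\le1$. Apply Lem. B.1(b) with $\lambda=1/8$ and $L=D_0$. The offset cancels the second-moment term on the right, leaving

$$R_{h'}(p)-V_{h'}(p)/4\le\bar A'+\gamma_0\qquad\text{for all }h'\in\mathcal H'.$$

*Combining the two.* Add the first bound to $\nu$ times the second and use (C.2). For all $h$ and $h'$,

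$$R_h(p)+\nu\Big(R_{h'}(p)-\frac{V_{h'}(p)}4\Big)\le\varepsilon_0\Big(8+\frac V{8\Gamma}\Big).$$

We may take $h'=0$. By symmetry of $\mathcal H$, we may also take $h$ with $R_h(p)\ge0$. These choices give

$$\mathsf{MC}(p)\le\varepsilon_0\Big(8+\frac V{8\Gamma}\Big),\qquad R_{h'}(p)-\frac{V_{h'}(p)}4\le\gamma_0\Big(8+\frac V{8\Gamma}\Big).\tag{C.3}$$

For $h'=F-v$ with $F\in\{a,b\}$, expanding the square gives $\mathsf{Risk}(p)-\mathsf{Risk}(F)=2R_{h'}(p)-V_{h'}(p)$. With (C.3), this proves (a).

For (b), take $h'=a-v$. Then $V_{h'}(p)=V$ and $R_{h'}(p)=V-\langle\bar p-a,\eta-a\rangle$. As $\gamma_0\le\Gamma<V/64$, the last bound in (C.3) is at most $V/4$. Hence $\langle\bar p-a,\eta-a\rangle\ge V/2$. □

### C.4 Counting Labels (Proof of Thm. 5.1)

Every run of Step 2 follows a move of the benchmark or of the anchor. On the event of Lem. C.2 there are at most $3/\gamma_0$ runs. Apply Lem. C.3 to each of the first $\lfloor3/\gamma_0\rfloor$ runs that starts from an accurate ledger. Since $|\mathcal H|\le2^{d+1}$, the three lemmas together fail with probability at most

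$$\frac{10|\mathcal H|e^{-D}}{\gamma_0}+\Big(2T+\frac{18}{\gamma_0}\Big)e^{-D_0}\le\delta .$$

Assume that none fails.

*Acceptability.* Cuts of type (4.1) contain $\eta$ by Lem. C.3(b). Cuts of type (4.2) contain $\eta$ because

$$\langle h(z,a),\eta-a\rangle=R_h(a)>3\sqrt\Gamma-2\varepsilon_0\ge\sqrt\Gamma.$$

So $\mathcal C$ always contains $\eta$, and (C.1) shows that every round ends. At the end of a round, either $p_t=a=b=q$, or $p_t$ was accepted with the current $a$ and $b$. In both cases the conclusions of Lem. C.3(a) hold. Together with Lem. C.2, they show that $p_t$ is acceptable.

*Cost.* Suppose that after round $t$ both $\mathsf{Risk}(q)-\mathsf{Risk}(a)$ and $\mathsf{Risk}(q)-\mathsf{Risk}(b)$ are at most $G$. By (3.1) and (C.1), the number of ticks is $n\le2G/\Gamma$. By Lem. C.2, the number of benchmark moves is $n'\le\min\{t,2G/\gamma_0\}$. Step 2 has run at most $n+n'$ times.

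Since $\varepsilon_0^2\le\omega_*^2=\Gamma\,\Pi(\Gamma,1)$, rounding up the batch sizes costs only a constant factor. The number of labels is therefore at most

$$C\Big((n+n')\,\frac{D\,\Gamma\,\Pi(\Gamma,\max\{n,1\})}{\varepsilon^2}+(t+n)\frac{D_0}\gamma\Big).$$

For (i), take $G=\Delta$, so that $n\le2K$ and $n'\le CK$. For (ii), Lem. C.3(a) allows $G=G_t$. In both cases (B.2) gives the stated bound. □

## D THE LOWER BOUNDS

### D.1 The Cost of Excluding Hidden Interactions (Lem. D.1 and Proof)

Let $x$ be uniform on $\{-1,1\}^d$ and independent of a finite filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. Let $f_t$ be $\mathcal F_t$-measurable, with $q=f_0$ and $z=(x,q)$. The *null instance* has an $\mathcal F_T$-measurable regression function $\eta_0\in[0.4,0.6]$ with $\mathbb E[\eta_0\mid\mathcal F_0]=q$.

Let $\Xi$ be a set of parity functions of $x$, and let $\mathcal T$ be a set of rounds. For $t\in\mathcal T$, let $\phi_t$ be $\mathcal F_t$-measurable with $|\phi_t|\le0.1$. Write $\phi_{t,i}=\mathbb E[\phi_t\mid\mathcal F_i]$ and assume $\phi_{t,0}=0$. The *alternative* $(t,\chi)$ has regression function $\eta_0+\chi\phi_t$. All these instances share the same input law and models, and all satisfy $\mathbb E[Y\mid z]=q$.

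**Lemma D.1.** *Assume the following.*

1. ***Separation.*** *For $t\in\mathcal T$ and $\chi\in\Xi$, no predictor is acceptable in round $t$ under both the null and the alternative $(t,\chi)$.*
2. ***Information.*** *For every $i$, $\sum_{t\in\mathcal T,\,t\ge i}\|\phi_{t,i}\|^2\le\kappa$.*

*Then a procedure that is valid on these instances buys more than $N=|\mathcal T|\log(1+|\Xi|)/(50\kappa)$ labels with null probability at least $0.1$.*

*Proof.* We may reveal all of $(x,\mathcal F_i,Y)$ with each label bought in round $i$. Put $\pi_i=\mathbb E[\eta_0\mid\mathcal F_i]$. The likelihood ratio of such a record under $(t,\chi)$ is

$$1+\chi\,\phi_{t,i}\,\frac{Y-\pi_i}{\pi_i(1-\pi_i)}.$$

Under the null, the product of the ratios for $\chi\ne\chi'$ has mean $1$, because distinct parities are orthogonal. The square of one ratio has mean at most $1+5\|\phi_{t,i}\|^2$.

Let $I_t$ be the sum of $5\|\phi_{t,i}\|^2$ over all labels bought in rounds $i\le t$. Suppose the procedure buys at most $N$ labels with null probability at least $0.9$. On that event, $\sum_{t\in\mathcal T}I_t\le5\kappa N$. Hence for some $t\in\mathcal T$, the null probability that at most $N$ labels are bought and $I_t>\log(1+|\Xi|)$ is at most $0.1$.

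Run the procedure to the end of this round $t$. Interrupt it before any purchase that would take the count above $N$ or $I_t$ above $\log(1+|\Xi|)$. Let $L_\chi$ be the likelihood ratio of this stopped experiment. Under the null, $L_\chi L_{\chi'}$ is a martingale for $\chi\ne\chi'$, and $L_\chi^2e^{-I_t}$ is a supermartingale. Optional stopping gives

$$\mathbb E[L_\chi L_{\chi'}]=1,\qquad\mathbb E[L_\chi^2]\le1+|\Xi|.$$

The average of the $L_\chi$ thus has second moment at most $2$. So the null and the uniform mixture of the alternatives are within total variation distance $1/2$.

Consider the event that the run is not interrupted and $p_t$ is acceptable for the null. Its null probability is at least $0.7$. By separation and validity, its probability under each alternative is at most $0.1$. This is a contradiction. □

**A criterion for separation.** Suppose $(f_t)$ is a martingale, $\eta_0=f_T$, and the tests are $\chi(x)w(v)$ for all $2^d$ parities $\chi$. A predictor that is acceptable for the null in round $t$ has $\mathbb E(p-f_t)^2\le\gamma$. Passing to the alternative $(t,\chi)$ changes its residual $R_{\chi w}$ by $\mathbb E[w(p)\phi_t]$. So separation holds if

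$$\mathbb E(p-f_t)^2\le\gamma\quad\Longrightarrow\quad\mathbb E[w(p)\phi_t]>2\varepsilon.\tag{D.1}$$

### D.2 One Bin Edge (Proof of Prop. 2.1)

Let $w(v)=\mathbf 1\{v>1/2\}$, and put

$$\tau=5\sqrt\gamma,\qquad r=\sqrt\Delta/10,\qquad n=\min\{\lceil T/2\rceil,\lfloor r/(2\tau)\rfloor\}.$$

For large $C_0$ we have $n\ge1$ and $10\varepsilon\le0.1$. Define a martingale starting from $f_0=1/2$.

- In odd rounds, a score at $1/2$ moves to $1/2\pm\tau$ with equal probabilities.
- In even rounds, a score at $1/2\pm\tau$ moves to $1/2\pm r$ with probability $\tau/r$, and otherwise returns to $1/2$.
- Scores at $1/2\pm r$ stay there, and all scores are frozen after round $2n-1$.

The headroom is at most $r^2\le\Delta$. Before each of the $n$ splits, the mass at $1/2$ is at least $1-n\tau/r\ge1/2$.

For $t\in\mathcal T=\{1,3,\dots,2n-1\}$, put $\phi_t=10\varepsilon(f_t-f_{t-1})/\tau$. Then $\mathbb E[w(f_t)\phi_t]\ge2.5\varepsilon$. Where $\phi_t\ne0$, we can have $w(p)\ne w(f_t)$ only if $|p-f_t|\ge\tau$. If $\mathbb E(p-f_t)^2\le\gamma$, this has probability at most $1/25$. So $\mathbb E[w(p)\phi_t]\ge2.1\varepsilon$, which proves (D.1).

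Finally, $\phi_{t,i}=0$ for $i<t$, so Lem. D.1 applies with $\kappa=100\varepsilon^2$ and $|\Xi|=2^d$. □

### D.3 Every Modulus (Proof of Thm. 5.2)

**The updates.** Put

$$n=\min\Big\{T,\Big\lfloor\frac\Delta{C_0\gamma}\Big\rfloor\Big\},\qquad\tau=\frac1{100}\sqrt{\frac\Delta n},\qquad m=\lfloor\sqrt n\rfloor,\qquad J=\lfloor\log_4m\rfloor .$$

Then $\varepsilon\le\sqrt\gamma\le100\tau/\sqrt{C_0}$. Until the final count, the constants $c$ and $C$ do not depend on $C_0$.

Let $W_0$ be uniform on $\{0,\dots,2^{J+2}-1\}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Put $W_t=W_0+\sigma_1+\dots+\sigma_t$, with natural filtration $\mathcal F_t$. Let $f_t$ be the martingale $1/2+\tau W_t$, stopped at time $n$ or when $|W_t-W_0|$ first exceeds $4\sqrt n$. Its values lie in $[0.45,0.59]$. With $\eta_0=f_T$, the headroom is at most $n\tau^2\le\Delta$.

**Choosing scales.** For $0\le k\le J$, let $r_k=2^k\tau$, $\omega_k=\omega(r_k)$ and $s_k=s(r_k)\ge1$. Set $k_0=0$. Let $k_{i+1}$ be the least $k\in(k_i,J]$ with

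$$\omega_k\ge2\omega_{k_i}\qquad\text{and}\qquad s_k\le s_{k_i}/2,$$

as long as one exists. Let $\mathcal K$ consist of these indices and $J$. Summing geometric series gives, for every $r>0$,

$$\sum_{k\in\mathcal K:\,r_k\le r}\omega_k\le3\,\omega(r),\qquad\sum_{k\in\mathcal K:\,r_k\ge r}s_k\le3\,s(r).\tag{D.2}$$

Put $\Sigma=\sum_{k\in\mathcal K}(k+1)s_k^2$. We claim that

$$\Pi(\tau^2,m)\le3\sum_{k=0}^Js_k^2\le114\,\Sigma.\tag{D.3}$$

The first inequality groups the terms of $\Pi$ with $4^k\le j<4^{k+1}$. For the second, split $\{0,\dots,J\}$ into blocks $[k_i,e]$, where $e=k_{i+1}-1$, or $e=J$ for the last block. By the choice of $k_{i+1}$, one of two cases holds.

- If $\omega_e<2\omega_{k_i}$, then $s_k\le2^{1-(k-k_i)}s_{k_i}$ on the block. The block contributes at most $6s_{k_i}^2$.
- If $s_e>s_{k_i}/2$, let $k'=\min\{e+1,J\}\in\mathcal K$. Then $s_{k'}\ge s_e/2\ge s_{k_i}/4$. The block contributes at most $16(k'+1)s_{k'}^2$.

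Each index is charged at most once in the first way and twice in the second. This proves (D.3).

**The test.** Let $\theta_k=\pi/2^{k+1}$ and

$$w(v)=\frac1{12}\sum_{k\in\mathcal K}\omega_k\cos\Big(\theta_k\,\frac{v-1/2}\tau\Big).$$

Over a distance $r$, the $k$th cosine changes by at most $2\min\{1,r/r_k\}$. By (D.2), $w$ is $\omega$-regular, bounded by $1$, and $(s_0/2)$-Lipschitz. The audit class consists of the products $\chi(x)w(v)$ over all parities $\chi$.

**The interaction.** Let $\mathcal T=\{m,\dots,n\}$, so that $|\mathcal T|\ge n/2$. For $t\in\mathcal T$ and $1\le j\le m$, put $\tilde w_t=w(1/2+\tau W_t)$ and

$$Z_{t,j}=\mathbb E[\tilde w_t\mid\mathcal F_{t-j+1}]-\mathbb E[\tilde w_t\mid\mathcal F_{t-j}]=-\frac{\sigma_{t-j+1}}{12}\sum_{k\in\mathcal K}\omega_k\cos^{j-1}(\theta_k)\sin(\theta_k)\sin(\theta_kW_{t-j}),$$

with $0^0=1$. Given the signs, $W_{t-j}$ is uniform modulo $2^{J+2}$. The variables $\sin(\theta_kW_{t-j})$ are then orthogonal with mean square $1/2$. So, given the signs, $Z_{t,j}$ has mean square

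$$e_j=\frac1{288}\sum_{k\in\mathcal K}\omega_k^2\cos^{2j-2}(\theta_k)\sin^2(\theta_k).$$

We use the elementary bounds

$$\tau s_k\le\omega_k\sin\theta_k\le2\tau s_k,\qquad\sum_{j\le m}\frac{\cos^{2j-2}\theta_k}j\ge c(k+1),\qquad\sum_{j\ge1}\frac{\cos^{j-1}\theta_k}j\le C(k+1).$$

The second holds because $\cos^{2j-2}\theta_k\ge\exp(-\pi^2/2)$ for $j\le4^k\le m$. For the third, split the sum at $4^k$ and use $1-\cos\theta_k\ge4^{-k}/2$. Since $s_k\le s_k^2$, these bounds give

$$\Lambda:=\sum_{j\le m}\frac{e_j}j\ge c\,\tau^2\Sigma,\qquad\sum_{j\le m}\frac{|Z_{t,j}|}j\le C\tau\Sigma.\tag{D.4}$$

Let $E_t$ be the event that $|W_i-W_0|\le3\sqrt n$ for all $i\le t-m$. It depends only on the signs up to time $t-m$. Kolmogorov's inequality gives $\mathbb P(E_t)\ge8/9$. On $E_t$ we have $|W_i-W_0|\le4\sqrt n$ for all $i\le t$, so $w(f_t)=\tilde w_t$. Define

$$\phi_t=\frac{4\varepsilon}\Lambda\,\mathbf 1_{E_t}\sum_{j\le m}\frac{Z_{t,j}}j .$$

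The variables $\mathbf 1_{E_t}Z_{t,j}$ are martingale differences at the distinct times $t-j+1\ge1$. In particular, $\phi_{t,0}=0$. By (D.4), $|\phi_t|\le C\varepsilon/\tau$, which is at most $0.1$ for large $C_0$.

**Separation.** Orthogonality of martingale differences gives

$$\mathbb E[w(f_t)\phi_t]=4\varepsilon\,\mathbb P(E_t)>3\varepsilon,\qquad\|\phi_t\|^2\le\frac{16\varepsilon^2}\Lambda .$$

Suppose $\mathbb E(p-f_t)^2\le\gamma$. Since $\Lambda\ge c\tau^2s_0^2$,

$$\big|\mathbb E[(w(p)-w(f_t))\phi_t]\big|\le\frac{s_0\sqrt\gamma}2\cdot\frac{4\varepsilon}{\sqrt\Lambda}\le C\varepsilon\frac{\sqrt\gamma}\tau\le\varepsilon$$

for large $C_0$. This proves (D.1).

**Information.** The conditional expectation $\phi_{t,i}$ keeps only the terms with $j\ge t-i+1$. For fixed $i$, each lag $j$ therefore appears for at most $j$ values of $t\ge i$. So

$$\sum_{t\in\mathcal T,\,t\ge i}\|\phi_{t,i}\|^2\le\frac{16\varepsilon^2}{\Lambda^2}\sum_{j\le m}j\cdot\frac{e_j}{j^2}=\frac{16\varepsilon^2}\Lambda .$$

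**The count.** Lem. D.1 gives the lower bound $c\,nd\Lambda/\varepsilon^2$. By (D.3) and (D.4), this is at least $c\,d\Delta\,\Pi(\tau^2,m)/\varepsilon^2$. Now $K\le2C_0n\le8C_0m^2$, so $H_K\le CH_m$ and $\tau^2\le C\Delta/K$. By (B.2), $\Pi(\tau^2,m)\ge c\,\Pi(\Delta/K,K)$. This is the first term of the theorem.

**The screening term.** Keep the same tests and take a second instance with $\eta_0=q=1/2$. Put $\phi_t=3\sqrt\gamma\,\sigma_t$ and $f_t=1/2+\phi_t$, with $\mathcal T=\{1,\dots,T\}$ and $\Xi=\{1\}$.

An acceptable predictor is within $\sqrt\gamma$ of $1/2$ in $L^2$ under the null, and within $\sqrt\gamma$ of $f_t$ under the alternative. Since $\|f_t-1/2\|=3\sqrt\gamma$, separation holds. Lem. D.1 with $\kappa=9\gamma$ gives the bound $cT/\gamma$. The larger of the two bounds is at least half their sum, which proves the theorem. □

## E STANDARD NOTIONS (PROOF OF COR. 5.3)

The tests of Thm. 5.2 lie in $\mathcal H_{\mathcal G,\omega}$ when $\mathcal G$ is the set of parities. All instances in its proof satisfy $\mathbb E[Y\mid z]=q$, so their predecessors pass every test exactly. The lower bound follows.

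For the upper bound, run Alg. 1 with tolerance $\varepsilon/2$. Every published predictor is either $q$, which passes the full audit by assumption, or takes values in a grid of $M+1=O(1/\varepsilon+1/\gamma)$ points.

Restrict the admissible weights $w$ to this grid. The closure of the resulting set is the unit ball of a norm on $\mathbb R^{M+1}$. A volume argument gives a set $\mathcal W$ of at most $5^{M+1}$ admissible weights whose restrictions form a $1/2$-net in that norm.

For a grid-valued predictor $p$, the residual $R_{gw}(p)$ is linear in the restriction of $w$. Hence

$$\sup_w|R_{gw}(p)|\le2\max_{w\in\mathcal W}|R_{gw}(p)|.$$

Applying Thm. 5.1 to the finite class $\{gw:g\in\mathcal G,\ w\in\mathcal W\}$ completes the proof. □
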